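# NEURAL NETWORKS WITH ONE HIDDEN LAYER OBEY THE PARAMETER COUNTING BOUND IN $L^p$, $p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar showed in 1996 that one hidden layer of $n$ smooth neurons approximates functions of $s$ variables with $r$ derivatives to the order $n^{-r/s}$. He conjectured that no choice of the parameters, however discontinuous, does better. The known lower bounds lose a logarithm. We prove the conjectured bound in $L^p$, $1\le p<2$, $s\ge2$, for every Hölder continuous univariate activation function, when the parameters are bounded by a power of $n$. In this generality the result is best possible: it fails if $p\ge2$, if $s=1$, or if the parameters may grow faster than every power of $n$. For the squashing function and the Gaussian, the weights and thresholds may be arbitrary, the coefficients may be as large as $\exp(n^\gamma)$ with $\gamma<1/s$, and $n^{-r/s}$ is the exact order.

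## 1. Introduction.

The complexity problem for neural networks asks how many neurons are needed to approximate all members of a function class to a given accuracy. For the Sobolev class of smoothness $r$ in $s$ variables, Mhaskar [12] proved that $n$ neurons give the error $\mathcal O(n^{-r/s})$ in every $L^p$, for a large family of smooth activation functions. By a theorem of DeVore, Howard and Micchelli [4], this is optimal if the parameters depend continuously on the target function. Training gives no such guarantee, and Mhaskar [12, (2.5)] conjectured that the lower bound $cn^{-r/s}$ holds without continuity.

Some hypothesis is necessary. Maiorov and Pinkus [10] constructed an analytic sigmoid which attains the order $n^{-r/(s-1)}$ by means of enormous thresholds; see [7] for multivariate activation functions. For the squashing function $(1+e^{-t})^{-1}$ and for splines, Maiorov and Meir [9] obtained the lower bound $c(n\log n)^{-r/s}$; see also [14]. For general activation functions, the usual hypothesis is that the parameters are polynomially bounded. Counting bits then gives a lower bound with the same logarithm (cf. [2, 11]). The recent constructions in [1, 6, 8] attain the order $n^{-r/s}$ in $L^2$. Their optimality is derived from widths, and so concerns networks whose hidden layer does not depend on the target.

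The logarithm cannot be removed by a count of networks alone. A network with polynomially bounded parameters can carry about $n\log n$ bits, while $\mathcal O(n)$ bits describe any member of the class to the accuracy $n^{-r/s}$.

In this paper we show that, when $p<2$ and $s\ge2$, no activation function can use the surplus bits. This proves the conjecture in that range for classical networks with polynomially bounded parameters, and with much larger parameters for the standard activation functions. We also show that the range is exact. We do not settle the conjecture for the squashing function when $p\ge2$, or when its coefficients are completely unrestricted. Section 2 contains the statements and Section 3 the proofs.

## 2. Main Results.

Let $r,s\ge1$ be integers, let $I=[-1,1]^s$, and let $\|\cdot\|_p$ be the norm of $L^p(I)$. We use the usual isotropic Sobolev norm, to which the exponent $r/s$ belongs:
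$$\|f\|_{W^p_{r,s}}:=\sum_{k_1+\dots+k_s\le r}\|D^{k}f\|_p .$$
For $\phi:\mathbf R\to\mathbf R$, let $\Pi_{\phi;n}(B)$ be the set of networks
$$g(x)=\sum_{i=1}^n a_i\,\phi(w_i\cdot x+b_i)$$
in which the coefficients $a_i$, the thresholds $b_i$ and the entries of the weights $w_i\in\mathbf R^s$ lie in $[-B,B]$. We study
$$E_{\phi;n}(B):=\sup_{\|f\|_{W^p_{r,s}}\le1}\ \inf_{g\in\Pi_{\phi;n}(B)}\|f-g\|_p. \tag{2.1}$$
All the parameters may depend on $f$ in an arbitrary way.

The letters $c,C$ denote positive constants which may change from one occurrence to the next. They may depend on $p,r,s,\phi$ and on fixed exponents such as $\gamma$, but not on $n$, $B$ or $f$.

**THEOREM 2.1.** *Let $s\ge2$, $1\le p<2$ and $0<\gamma<1/s$. Suppose that for some $\lambda\in(0,1]$,*
$$|\phi(t)-\phi(t')|\le C(1+|t|+|t'|)^C|t-t'|^\lambda,\qquad t,t'\in\mathbf R. \tag{2.2}$$
*Then*
$$E_{\phi;n}(B)\ge c\Big(\frac{n\log B}{\log n}\Big)^{-r/s},\qquad 2\le n\le B\le\exp(n^\gamma). \tag{2.3}$$
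*In particular, $E_{\phi;n}(n^A)\ge c_A\,n^{-r/s}$ for every $A$ and all $n$.*

For the activation functions in common use, much larger parameters are allowed. Call $\phi$ *piecewise analytic* if $\mathbf R$ is a union of finitely many intervals, on each of which $\phi$ agrees with a function that is holomorphic and of polynomial growth in a region $|\operatorname{Im}z|<c(1+|\operatorname{Re}z|)$. This includes the univariate cases of all the examples in [12]: the squashing function, the Gaussian $e^{-t^2}$, the multiquadrics and the thin plate splines. It also includes $\tanh$, $\arctan$, softplus, GELU, the Heaviside function and the integer powers of ReLU.

**THEOREM 2.2.** *Let $s\ge2$, $1\le p<2$ and $0<\gamma<1/s$.*

(a) *If $\phi$ is piecewise analytic, then*
$$E_{\phi;n}(\exp(n^\gamma))\ge cn^{-r/s},\qquad n\ge1. \tag{2.4}$$
*For the squashing function and the Gaussian, (2.4) remains true when only the coefficients are bounded, the weights and thresholds being arbitrary.*

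(b) *For these two functions there is $A$ such that $E_{\phi;n}(n^A)\le Cn^{-r/s}$.*

Part (b) is needed because the divided differences used in [12] have very large coefficients. Upper bounds in $L^2$ with polynomially bounded coefficients appear in [1, 6].

The next theorem shows that (2.3) is sharp, and that the conditions on $p$ and $s$ are necessary.

**THEOREM 2.3.** *There is a nonpolynomial entire function $\phi^*$, bounded on $\mathbf R$ together with each of its derivatives, with the following properties. Let $s\ge1$, $1\le p\le\infty$, $0<\gamma<1/s$ and $n\ge3$.*

(a) *If $n^{20}\le B\le\exp(n^\gamma)$, then $E_{\phi^*;n}(B)\le C(n\log B/\log n)^{-r/s}$.*

(b) *If $p\ge2$ or $s=1$, then $E_{\phi^*;n}(n^{20})\le C(n\log n/\log\log n)^{-r/s}$.*

The function $\phi^*$ satisfies (2.2), as well as the hypotheses of [12, Theorem 2.1]. Thus, for polynomially bounded parameters, the conjectured bound holds for all $\phi$ satisfying (2.2) if and only if $p<2$ and $s\ge2$. For bounds $B_n$ with $\log B_n/\log n\to\infty$, it fails for $\phi^*$ in every $L^p$.

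The lower bounds come from a theorem about coding. Write $|\cdot|_p$ for the $\ell^p$ norm, $|\cdot|$ for the Euclidean norm, and $\mathcal B(z,\rho)$ for a closed Euclidean ball.

**THEOREM 2.4.** *Let $1\le p<2$ and $0<\epsilon<1$. There are $c_0\in(0,1)$ and $N_0$, depending only on $p$ and $\epsilon$, with the following property. Let $N\ge N_0$, $J\ge N^\epsilon$, $D\ge N^\epsilon$ and $JD\ge\epsilon N$. Let $P_1,\dots,P_J$ be complex $D\times N$ matrices whose entries have modulus $N^{-1/2}$ and whose $JD$ rows are orthonormal. Let $\nu_1,\dots,\nu_J$ be Borel measures on $\mathbf C^D$, each of mass at most $1$. Then there is $u\in\mathbf R^N$ with $|u|_p\le1$ such that*
$$\sum_{j=1}^J\log\frac1{\nu_j(\mathcal B(P_jv,N^{-2}))}\ \ge\ c_0N\log N \tag{2.5}$$
*for every $v\in\mathbf C^N$ with $|u-v|_p\le c_0$.*

The left side of (2.5) is a total code length. A point of the unit ball of $\ell^p$ can be described to the accuracy $c_0$ by $\mathcal O(N)$ bits. The theorem says that $cN\log N$ bits are required if the blocks $P_jv$ of its Fourier transform are to be decoded separately.

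This is the situation of a network. The spectrum of a neuron lies on a line, so its bits serve only one narrow sector of frequencies. Hence $n\log n\ge cN\log N$, where $N$ is the number of frequencies resolved, and the logarithms cancel.

The vector $u$ will be a sum of about $\log N$ random sparse vectors, of geometrically increasing density and comparable $\ell^p$ norms. Since $p<2$, their Euclidean norms decrease geometrically, and each of them determines a new digit of almost every block. The difficulty is that the error $v-u$ is chosen with full knowledge of $u$. We treat its largest entries as side information, and show that each summand is still nearly a martingale when this information is given. Stacking scales to offset a logarithmic word length is an idea that also occurs, with vectors of equal sparsity, in the work of Do Ba, Indyk, Price and Woodruff [5] on sparse recovery.

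## 3. Proofs.

We begin with two known results. All probability spaces below are finite. Given a filtration $(\mathcal F_t)$, we write $\mathsf E_t$ for conditional expectation with respect to $\mathcal F_t$.

**PROPOSITION 3.1.** (a) ([17], from Lieb's concavity theorem) *If $X_1,\dots,X_S$ is an adapted sequence of Hermitian $D\times D$ matrices, then*
$$\mathsf E\operatorname{tr}\exp\Big(\sum_tX_t-\sum_t\log\mathsf E_{t-1}e^{X_t}\Big)\le D.$$

(b) ([18, 15]) *Any $m$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(8edm)^\ell$ sign vectors in $\{-1,0,1\}^m$.*

If the $X_t$ are orthogonal projections, then $e^{\pm X_t}=\mathrm{Id}+(e^{\pm1}-1)X_t$. We apply (a) to $\pm X_t$, and use $\log(\mathrm{Id}+H)\preceq H$, the monotonicity of $\operatorname{tr}\exp$, and Jensen's inequality. This gives
$$\mathsf E\,\lambda_{\max}\Big(\pm\sum_tX_t-(e^{\pm1}-1)\sum_t\mathsf E_{t-1}X_t\Big)\le\log D. \tag{3.1}$$

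Next, $e^{x-x^2}\le1+x+x^2$ for all real $x$. Indeed, the left side is at most $1+x$ when $x\ge-1/2$, and is less than $3/4$ otherwise. Hence real martingale differences $x_t$ satisfy (cf. [3])
$$\mathsf E_0\exp\sum_t\big(x_t-x_t^2-\mathsf E_{t-1}x_t^2\big)\le1. \tag{3.2}$$

**Proof of Theorem 2.4.** Put $\delta=1/20$ and $\Lambda=N^{\epsilon/4}$. Then $D\le N/J\le N/\Lambda^4$. We shall choose, in this order, a large integer $R\ge4$, a small $\beta>0$, a small $c_0$ and a large $N_0$. Put $\theta=R^{1/2-1/p}$. As $p<2$, we may require $\theta\le\delta/4$.

*Step 1. The random vector.* Let $S_i=R^i\lceil N/\Lambda^3\rceil$ for $1\le i\le L$, where $L$ is the largest integer with $S_L\le N/\Lambda^2$. For large $N$,
$$L\ge\frac{\epsilon\log N}{8\log R},\qquad S_i\ge\Lambda D. \tag{3.3}$$
Let the $\xi_{i,t}$ be independent, and uniformly distributed on the $2N$ signed coordinate vectors of $\mathbf R^N$. Define
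$$a_i=(20LS_i)^{-1/p},\qquad U_i=a_i\sum_{t=1}^{S_i}\xi_{i,t},\qquad U=\sum_{i=1}^LU_i,$$
$$\sigma_i=a_i\sqrt{S_i},\qquad\rho_i=\sigma_i\sqrt{D/N}.$$
Then $\mathsf E|U_i|^2=\sigma_i^2$ and $\sigma_{i+1}=\theta\sigma_i$.

If $k$ terms of $U$ occupy the same coordinate, the $p$-th power of the modulus of their sum is at most $k$ times the sum of their $p$-th powers. Therefore
$$\mathsf E|U|_p^p\le\sum_iS_ia_i^p\,\Big(1+\sum_{i'}S_{i'}/N\Big)\le1/10. \tag{3.4}$$

Suppose that the theorem is false. Whenever $|U|_p\le1$, choose $V$ with $|V-U|_p\le c_0$ for which (2.5) fails. Otherwise put $V=U$. Let $\Delta=V-U$.

*Step 2. The large entries of the error.* Let $k_i=\lceil\beta S_i\rceil$. Form $Z_i$ from $\Delta$ by keeping the $k_i$ entries of largest modulus, and rounding their real and imaginary parts toward zero to multiples of $N^{-2}$. Then $Z_i$ takes at most $N^{6k_i}$ values. If $\tau_i$ is the Euclidean norm of the discarded part, then
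$$|\Delta-Z_i|\le\tau_i+2N^{-3/2}.$$

Let $\Delta^*_1\ge\Delta^*_2\ge\dots$ be the moduli of the entries of $\Delta$, continued by zeros. Put $b_l=2^l(\Delta^*_{2^l})^p$, so that $\sum_{l\ge0}b_l\le2c_0^p$. Define $l_i$ by $2^{l_i}\le k_i<2^{l_i+1}$. Since $\tau_i^2\le\sum_{l\ge l_i}2^l(\Delta_{2^l}^*)^2$ and $p/2<1$,
$$k_i^{1-p/2}\tau_i^p\le2\sum_{l\ge l_i}2^{-(l-l_i)(1-p/2)}b_l .$$
The $l_i$ are distinct, so the sum of the left sides is at most $Cc_0^p$. Also $(\tau_i/\sigma_i)^p=20LS_i^{1-p/2}\tau_i^p$. By Jensen's inequality,
$$\frac1L\sum_i\frac{\tau_i}{\sigma_i}\le\frac{Cc_0}{\beta}.$$

Put $K_i=U_1+\dots+U_{i-1}+Z_i$. Then $V-K_i-U_i=\sum_{i'>i}U_{i'}+(\Delta-Z_i)$. Since $\sigma_i\ge(20L)^{-1}N^{-1/2}$, we obtain
$$\frac1L\sum_i\frac{\mathsf E|V-K_i-U_i|}{\sigma_i}\le2\theta+\frac{Cc_0}\beta+o(1). \tag{3.5}$$
Here and below, $o(1)$ refers to $N\to\infty$.

*Step 3. Given the side information, $U_i$ is nearly a martingale.* Fix $i$, and write $S,a,\xi_t$ for $S_i,a_i,\xi_{i,t}$. Let $\mathcal F_t$ be generated by
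$$U_1,\dots,U_{i-1},\ Z_i,\ \xi_1,\dots,\xi_t .$$
Thus $K_i$ is $\mathcal F_0$-measurable. Let $q_t$ be the conditional distribution of $\xi_t$ given $\mathcal F_{t-1}$. Call $t$ *exposed* if $q_t(\xi_t)>\Lambda/(2N)$.

The sequence $(\xi_t)$ is independent of $U_1,\dots,U_{i-1}$. Conditioning also on $Z_i$ lowers its Shannon entropy by at most the entropy of $Z_i$. By the chain rule,
$$\sum_t\mathsf E\log\big(2Nq_t(\xi_t)\big)\le6k_i\log N .$$
The negative part of each logarithm has expectation at most $1$, because $q\log^+(1/(2Nq))\le1/(2N)$. For large $N$, the expected number of exposed indices is therefore at most
$$\frac{6k_i\log N+S}{\log\Lambda}\le\frac{50\beta S}{\epsilon}.$$

Let $\eta_t=0$ if $t$ is exposed, and $\eta_t=\xi_t$ otherwise. Put
$$d_t=\eta_t-\mathsf E_{t-1}\eta_t,\qquad Y_i=a\sum_td_t .$$
Then
$$U_i-Y_i=a\sum_{t\ \rm exposed}\xi_t+a\sum_t\mathsf E_{t-1}\eta_t .$$

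The squared norm of the first sum is at most the number of exposed indices, plus the number of ordered pairs $t\ne t'$ with $\xi_t=\pm\xi_{t'}$. Its expectation is at most $50\beta S/\epsilon+S^2/N$. The second sum has $\ell^1$ norm at most $S$ and $\ell^\infty$ norm at most $S\Lambda/N\le1/\Lambda$, so its squared norm is at most $S/\Lambda$. Thus
$$\mathsf E|U_i-Y_i|\le\sigma_i\big(\sqrt{50\beta/\epsilon}+o(1)\big). \tag{3.6}$$

*Step 4. Good pairs.* We impose four conditions, (3.7)–(3.10), on a pair $(i,j)$.

Orthonormality gives, for every $z\in\mathbf C^N$,
$$\frac1J\sum_j|P_jz|\le J^{-1/2}|z|\le\epsilon^{-1/2}\sqrt{D/N}\,|z|.$$
By (3.5) and (3.6), we can choose $R,\beta,c_0,N_0$ so that the left side of
$$|P_j(V-K_i-U_i)|+|P_j(U_i-Y_i)|\le\delta\rho_i, \tag{3.7}$$
divided by $\rho_i$, has expectation at most $\delta^2$ on average over $(i,j)$. On average, then, (3.7) fails with probability at most $1/20$.

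Now fix $(i,j)$. Write $P=P_j$, $\rho=\rho_i$, and $\langle y,z\rangle=\operatorname{Re}y^*z$. As $|P\xi_t|^2=D/N$,
$$|PU_i|^2=\rho^2+2a^2\sum_{t<t'}\langle P\xi_t,P\xi_{t'}\rangle .$$
The terms of this sum are centered and uncorrelated, and have second moments at most $D/N^2$. So $|PU_i|^2$ has variance at most $2\rho^4/D$. For large $N$, the condition
$$\big|\,|PU_i|-\rho\,\big|\le\delta\rho \tag{3.8}$$
fails with probability at most $1/20$.

For $y\in\mathbf C^D$, let
$$Q(y)=a^2\sum_t\big(\langle y,Pd_t\rangle^2+\mathsf E_{t-1}\langle y,Pd_t\rangle^2\big).$$
The matrices $X_t=(N/D)P\xi_t(P\xi_t)^*$ are orthogonal projections with $\mathsf EX_t=\mathrm{Id}/D$. From the definition of $d_t$,
$$Q(y)\le\frac{3a^2D}N\;y^*\Big(\sum_tX_t+\sum_t\mathsf E_{t-1}X_t\Big)y .$$
Apply (3.1) with the plus sign and the filtration generated by the $\xi_t$ alone. Since $S/D\ge\Lambda$, this gives $\mathsf E\lambda_{\max}(\sum X_t)\le2S/D$. Next apply (3.1) with the minus sign and the filtration $(\mathcal F_t)$, to obtain $\mathsf E\lambda_{\max}(\sum\mathsf E_{t-1}X_t)\le4S/D$. Hence $\mathsf E\sup_{|y|\le1}Q(y)\le18\rho^2/D$, and the condition
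$$Q(y)\le180\,\rho^2|y|^2/D\quad\text{for all }y \tag{3.9}$$
fails with probability at most $1/10$.

Finally, restrict $\nu_j$ to $\mathcal B(PK_i,2\rho)$, normalize it, and translate it by $-PK_i$. Call the result $\pi$, taking $\pi=0$ if the ball has measure zero. This measure is $\mathcal F_0$-measurable. Let $\lambda=D/(2000\rho^2)$. By (3.2), the left side of
$$\int\exp\big(\lambda\langle y,PY_i\rangle-\lambda^2Q(y)\big)\,d\pi(y)\le10 \tag{3.10}$$
has expectation at most $1$. So (3.10) fails with probability at most $1/10$.

Call $(i,j)$ *good* if (3.7)–(3.10) hold. The expected proportion of good pairs is at least $0.7$. By (3.4), there is an outcome with $|U|_p\le1$ for which at least $0.6LJ$ pairs are good. We fix such an outcome.

*Step 5. Each good pair costs $cD$ bits.* Let $(i,j)$ be good. By (3.7) and (3.8),
$$|PV-PK_i|\le1.1\rho,\qquad|PV-PK_i-PY_i|\le0.05\rho,\qquad|PY_i|\ge0.9\rho .$$
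Let $z\in\mathcal B(PV,\delta\rho)$ and $y=z-PK_i$. Then $|y|\le2\rho$ and $|y-PY_i|\le0.1\rho$, so $\langle y,PY_i\rangle\ge0.72\rho^2$. By (3.9), the exponent in (3.10) at such a point is at least
$$\Big(\frac{0.72}{2000}-\frac{720}{2000^2}\Big)D=1.8\cdot10^{-4}D .$$
Since $\mathcal B(PK_i,2\rho)\subset\mathcal B(PV,4\rho)$, it follows from (3.10) that, for large $N$,
$$\nu_j\big(\mathcal B(P_jV,\delta\rho_i)\big)\le e^{-D/10^4}\,\nu_j\big(\mathcal B(P_jV,4\rho_i)\big). \tag{3.11}$$

We have $4\rho_{i+1}\le\delta\rho_i$ and $\delta\rho_L\ge N^{-2}$. For each $j$, the inequalities (3.11) can therefore be chained over all good $i$. Summing over $j$, we see that the left side of (2.5), with $v=V$, is at least $0.6\cdot10^{-4}LJD$. By (3.3), this exceeds $c_0N\log N$ if $c_0$ is small enough. This contradicts the choice of $V$. ∎

We now pass from vectors to functions. Let $\hat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$. Assume that $s\ge2$ and $1\le p<2$. Fix $\gamma<\gamma'<1/s$, and $\kappa\in(0,1)$ with $\kappa^2>s\gamma'$.

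Choose a cutoff function $\chi$ of Gevrey class, supported in the interior of $I$ and equal to $1$ on $[-2/3,2/3]^s$, such that
$$|\hat\chi(\xi)|\le C\exp(-|\xi|^\kappa). \tag{3.12}$$
Choose also a smooth, even, nonzero function $\psi\ge0$, supported in $|x|_\infty\le1/(4s)$. Then $\hat\psi>0$ on $[-1/2,1/2]^s$.

Let $M$ be a large multiple of $8$. Put $N=M^s$ and $G=\{-M/2,\dots,M/2-1\}^s$. For $u\in\mathbf R^G$, let
$$f_u(x)=\alpha\sum_{z\in G}u_z\,\psi(Mx-z),\qquad\alpha=cM^{-r}N^{1/p}.$$
The terms have disjoint supports, so we can fix $c$ with $\|f_u\|_{W^p_{r,s}}\le|u|_p$.

Let $R=\lceil M^\kappa\rceil$. For each $j\in\mathbf Z^{s-1}$ with coordinates in $[0,M/(16R))$, define the sector
$$\Gamma_j=\Big\{(k_1,k')\in\mathbf Z^s:\ \tfrac M8\le k_1<\tfrac M4,\quad k'-\Big\lfloor\frac{8Rk_1}{M}\,j\Big\rfloor\in\{0,\dots,R-1\}^{s-1}\Big\}.$$
These $J=\lceil M/(16R)\rceil^{s-1}$ sets are disjoint and lie in $[0,M/4]^s$. Each has $D=MR^{s-1}/8$ elements. Hence the matrices
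$$P_j=\big(N^{-1/2}e^{-2\pi ik\cdot z/M}\big)_{k\in\Gamma_j,\ z\in G}$$
satisfy the hypotheses of Theorem 2.4 with some $\epsilon=\epsilon(s,\kappa)$.

For $F\in L^1(I)$, put
$$T_jF=\alpha^{-1}N^{1/2}\Big(\frac{\widehat{\chi F}(k)}{\hat\psi(k/M)}\Big)_{k\in\Gamma_j}\in\mathbf C^D .$$
Then $T_jf_u=P_ju$ and $|T_jF|\le N^C\|F\|_1$.

A *ridge function* is a function of the form $h(\omega\cdot x)$ with $|\omega|=1$.

**LEMMA 3.2.** *There are constants $C_1,c_1,n_0$ with the following property. Let $n\ge n_0$, $n\le N\le n^3$ and $H\ge1$. Let $\mathcal R$ be a set of ridge functions bounded by $\exp(n^{\gamma'})$ on $I$. Suppose that, for every $j$ and $1\le k\le n$, the set*
$$\{T_j(g_1+\dots+g_k):\ g_i\in\mathcal R\}\cap\mathcal B(0,3) \tag{3.13}$$
*can be covered by at most $e^{Hk}$ balls of radius $N^{-2}/2$. If $N\log N\ge C_1Hn$, then there is $f$ with $\|f\|_{W^p_{r,s}}\le1$ such that $\|f-g\|_p\ge c_1M^{-r}$ for every sum $g$ of $n$ elements of $\mathcal R$.*

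**Proof.** For $1\le k\le n$, place the mass $2^{-k-1}e^{-Hk}$ at each center of the covering of (3.13). Add the mass $1/2$ at the origin, and call the resulting measure $\nu_j$. Take $u$ from Theorem 2.4, and let $f=f_u$. Suppose that $g=g_1+\dots+g_n$ satisfies $\|f-g\|_p<c_1M^{-r}$.

Let $\vartheta$ be smooth, supported in $(-1/2,1/2)^s$, and equal to $1/\hat\psi$ on $[-1/4,1/4]^s$. Define
$$(TF)_z=\alpha^{-1}\sum_{k\in\mathbf Z^s}\vartheta(k/M)\,\widehat{\chi F}(k)\,e^{2\pi ik\cdot z/M},\qquad z\in G .$$
Then $P_jT=T_j$. By Poisson summation,
$$\alpha(TF)_z=\int\chi(x)F(x)\,\mathcal K(z/M-x)\,dx,\qquad\mathcal K(y)=N\sum_{l\in\mathbf Z^s}\check\vartheta(M(y+l)).$$
We have $\int_I|\mathcal K(z/M-x)|\,dx\le C$ and $\sum_{z\in G}|\mathcal K(z/M-x)|\le CN$. By Schur's test,
$$|TF|_p\le C\alpha^{-1}N^{1/p}\|F\|_p\le CM^r\|F\|_p .$$
If $c_1$ is small, the vector $v=u+T(g-f)$ therefore satisfies $|v-u|_p\le c_0$. Moreover, $P_jv=T_jg$ and $|P_jv|\le|v|_p\le2$.

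Next we show that each $g_i$ affects only boundedly many sectors. Write $g_i(x)=h(\omega\cdot x)$, and let $k^\perp$ be the component of $k$ orthogonal to $\omega$. By (3.12),
$$\Big|\int_{\omega^\perp}\chi(t\omega+y)e^{-2\pi ik\cdot y}dy\Big|\le\int_{\mathbf R}|\hat\chi(\tau\omega+k^\perp)|\,d\tau\le C\exp(-|k^\perp|^\kappa/2).$$
Integrating in $t$, we obtain
$$|\widehat{\chi g_i}(k)|\le C\exp\big(n^{\gamma'}-|k^\perp|^\kappa/2\big). \tag{3.14}$$

Say that $g_i$ *meets* $\Gamma_j$ if $|k^\perp|\le R$ for some $k\in\Gamma_j$. In that case
$$\omega'/\omega_1=k'/k_1+\mathcal O(R/M)=8Rj/M+\mathcal O(R/M),$$
which leaves only boundedly many choices of $j$. Thus, if $n_j$ of the $g_i$ meet $\Gamma_j$, then $\sum_jn_j\le Cn$.

Since $R^\kappa\ge n^{\kappa^2/s}$ and $\kappa^2/s>\gamma'$, (3.14) shows that the other $g_i$ together contribute less than $N^{-2}/2$ to $T_jg$. Consequently,
$$\nu_j\big(\mathcal B(P_jv,N^{-2})\big)\ge2^{-n_j-1}e^{-Hn_j}.$$
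Now (2.5) gives $c_0N\log N\le CHn+J$. As $J\le N$, this is impossible if $C_1$ and $n_0$ are large. ∎

**Proof of Theorem 2.1.** The quantity (2.1) is nonincreasing in $n$ and in $B$, so we may assume that $n$ is large. Let $\mathcal R=\Pi_{\phi;1}(B)$. By (2.2), its members are bounded on $I$ by $B^C\le\exp(n^{\gamma'})$.

Suppose that $N\le n^3$, so that $N\le B^3$. Round the parameters of a sum of $k\le n$ neurons to multiples of $B^{-C}$, with $C$ large. By (2.2), this changes the image of the sum under $T_j$ by at most $N^{-2}/2$. So the covering hypothesis of Lemma 3.2 holds with $H=C\log B$.

Let $M$ be the least multiple of $8$ with $M^s\ge\max(n,\,C_1Hn/\log n)$. Then $N\le Cn\log B/\log n\le n^3$, and the lemma gives (2.3). ∎

**Proof of Theorem 2.2(a).** Again let $n$ be large, and let $\mathcal R$ be the set of admissible neurons $a\phi(w\cdot x+b)$. They are bounded on $I$ by $\exp(n^{\gamma'})$. It suffices to verify the covering hypothesis with $H=C\log n$ for $N\le n^3$, since Lemma 3.2 then applies with $N\le Cn$.

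All the arguments $w\cdot x+b$ lie in $[-e^n,e^n]$. Divide this interval into $\mathcal O(n)$ subintervals, respecting the pieces of $\phi$. We can do this so that the length of each is at most a small multiple of one plus its distance from the origin. Taylor expansion gives a piecewise polynomial $\phi_n$, of degree $\mathcal O(n)$, with $|\phi-\phi_n|\le e^{-n}$ on $[-e^n,e^n]$. For the squashing function and the Gaussian, we extend $\phi_n$ by constants so that this holds on all of $\mathbf R$. No bound on $w$ or $b$ is then needed.

For $k\in\Gamma_j$, we have
$$\chi(x)e^{-2\pi ik\cdot x}=\int\hat\chi(\xi)e^{2\pi i(\xi-k)\cdot x}d\xi .$$
Truncate the integral at $|\xi|=(4n)^{1/\kappa}$, and replace the exponential by a Taylor polynomial. By (3.12), this gives a polynomial of degree at most $n^C$ which approximates the left side within $e^{-n}$ on $I$.

These two replacements change $T_j$ of any sum of at most $n$ neurons by at most $nN^C\exp(n^{\gamma'}-n)\le N^{-2}/4$. After they are made, each real coordinate of the image of a neuron has the form
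$$a\int_I\mathcal P(x)\,\phi_n(w\cdot x+b)\,dx, \tag{3.15}$$
where $\mathcal P$ is a fixed polynomial of degree at most $n^C$.

In (3.15), integrate directly in the variables with $w_\nu=0$. In each of the other variables, integrate by parts until $\mathcal P$ is exhausted. The result is a combination of iterated primitives of $\phi_n$, evaluated at the points $w\cdot z+b$ with $z\in\{-1,1\}^s$, and multiplied by $a$ and by monomials in the $1/w_\nu$.

The formula so obtained depends only on which $w_\nu$ vanish, and on which pieces of $\phi_n$ contain those $2^s$ points. Regard the $1/w_\nu$ as additional variables. Then the modified image of a neuron lies in the range of one of $n^C$ polynomial maps $\mathbf R^{2s+2}\to\mathbf R^{2D}$, of degree at most $n^C$. For a sum of $k$ neurons there are $n^{Ck}$ such maps, in $(2s+2)k$ variables.

Compare each coordinate of such a map with every multiple of $N^{-3}$ in $[-4,4]$. By Proposition 3.1(b), at most $n^{Ck}$ sign vectors occur. Two points of $[-4,4]^{2D}$ with the same sign vector are at distance at most $\sqrt{2D}\,N^{-3}\le N^{-2}/4$. Hence (3.13) is covered by $n^{Ck}$ balls of radius $N^{-2}/2$. ∎

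For the upper bounds we use a decomposition into band-limited ridge functions. Such decompositions are classical (cf. [13]); we prove the form that we need. From now on, $s\ge1$ and $1\le p\le\infty$.

Let $\|f\|_{W^p_{r,s}}\le1$. Extend $f$ to $\mathbf R^s$, with support in $[-2,2]^s$ and Sobolev norm at most $C$ [16, Chapter VI]. Let $\kappa_1,\dots,\kappa_s$ be a smooth partition of unity on $\mathbf R^s\setminus\{0\}$, even and homogeneous of degree $0$, with $|\xi|_\infty\le2|\xi_\nu|$ on the support of $\kappa_\nu$. Let $\eta:\mathbf R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$.

For an even real function $\zeta$, let $f_\zeta$ be the function with Fourier transform $\sum_\nu\kappa_\nu(\xi)\zeta(\xi_\nu)\hat f(\xi)$. The multiplier $\sum_\nu\kappa_\nu(\xi)\eta(\xi_\nu)$ is smooth, compactly supported, and equal to $1$ near the origin. Hence Jackson's inequality holds in the form
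$$\|f-f_{\eta(\cdot/m)}\|_p\le Cm^{-r},\qquad m\ge1. \tag{3.16}$$

**LEMMA 3.3.** *Let $\mu\ge1$, and let $\zeta$ be even and supported in $[-2\mu,2\mu]$, with $|\zeta|\le1$. There are $\mathcal O(\mu^{s-1})$ vectors $v$ with $|v|_\infty\le2$, and real functions $h_v$ with $|\hat h_v|\le C$ and $\operatorname{supp}\hat h_v\subset[-2\mu,2\mu]$, such that for every $a>0$,*
$$\Big\|f_\zeta-\sum_vh_v(v\cdot x)\Big\|_\infty\le C_a\mu^{-a}.$$
*If $p\ge2$ and $\zeta=0$ on $[-\mu/2,\mu/2]$, then $\sum_v\|h_v\|_{L^2(\mathbf R)}^2\le C\mu^{-2r}$.*

**Proof.** It is enough to treat the term $\nu=1$. With $v=(1,v')$, it equals
$$\int_{\mathbf R}\zeta(t)|t|^{s-1}\int_{\mathbf R^{s-1}}\kappa_1(v)\hat f(tv)e^{2\pi it\,v\cdot x}\,dv'\,dt .$$
For $x\in I$, the function
$$\hat f(tv)e^{2\pi it\,v\cdot x}=\int f(y)e^{2\pi it\,v\cdot(x-y)}dy$$
is a superposition of exponentials in $v'$, with frequencies in $[-6\mu,6\mu]^{s-1}$. The factor $\kappa_1(1,v')$ is smooth and compactly supported. By Poisson summation, replacing the inner integral by its Riemann sum over $(12\mu)^{-1}\mathbf Z^{s-1}$ causes an error $\mathcal O(\mu^{-a})$ for every $a$. This gives the first assertion, with
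$$\hat h_v(t)=(|t|/12\mu)^{s-1}\kappa_1(v)\,\zeta(t)\,\hat f(tv).$$

Under the additional hypotheses, $|\hat h_v(t)|\le C\mu^{-r}|\widehat{\partial_1^rf}(t,tv')|$. For $t$ in the support of $\zeta$, the points $tv'$ lie on a lattice whose spacing is between $1/24$ and $1/6$. Apply Parseval's identity for Fourier series in $x'$, and then Plancherel's theorem in $x_1$. This gives the second assertion. ∎

**Proof of Theorem 2.2(b).** Let $m$ be large. Use (3.16), and apply Lemma 3.3 with $\mu=m$. It suffices to approximate each $h=h_v$ on $[-2s,2s]$, within $\mathcal O(m^{-r-s})$, by $\mathcal O(m)$ neurons whose parameters are at most $m^C$.

For the squashing function, put $K=\phi'$ and $w=m/(a\log m)$. Here $\hat K(t)=2\pi^2t/\sinh(2\pi^2t)$. For the Gaussian, put $K=\phi$ and $w=m/\sqrt{a\log m}$. In both cases $a$ is a large constant.

Define $h^*$ by $\widehat{h^*}(t)=\hat h(t)/\hat K(t/w)$, so that $|h^*|\le m^{Ca}$. With $\lambda=8m$, Poisson summation gives
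$$\frac w\lambda\sum_{k\in\mathbf Z}h^*(k/\lambda)\,K\big(w(\tau-k/\lambda)\big)=\int\hat h(t)\sum_{l\in\mathbf Z}\frac{\hat K((t+l\lambda)/w)}{\hat K(t/w)}\,e^{2\pi i(t+l\lambda)\tau}dt .$$
On the right, the term $l=0$ is $h(\tau)$. For $l\ne0$ we have $|t+l\lambda|-|t|\ge4|l|m$, so the remaining terms total $\mathcal O(m^{-r-s})$ when $a$ is large.

On the left, for $|\tau|\le2s$, the terms with $|k|>4s\lambda$ total at most $m^Ce^{-w}$ and may be dropped. For the squashing function, we finally replace $\phi'$ by a difference quotient with step $m^{-C}$. The whole network has $\mathcal O(m^s)$ neurons and error $\mathcal O(m^{-r})$. ∎

**Proof of Theorem 2.3.** As in [10], we store a table in the activation function. Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$.

Form a binary sequence $(\varepsilon_k)_{k\ge0}$ by listing all binary words in order of length, with $2^\ell$ zeros before and after each word of length $\ell$. Put
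$$\phi^*(t)=\sum_{k\ge0}\varepsilon_k\,\varphi(t-k).$$
This function and each of its derivatives are bounded. It is nonconstant and has compact spectrum, so it is entire and not a polynomial.

A word $(\omega_0,\dots,\omega_{\ell-1})$ starts at a position $k_0\le4^{\ell+1}$, and for every $a$,
$$\phi^*(t+k_0)=\sum_{k<\ell}\omega_k\varphi(t-k)+\mathcal O_a(2^{-a\ell}),\qquad|t|\le2^{\ell-1}. \tag{3.17}$$

Let $m$ be large and $\sqrt m\le\mu\le m$. By the sampling theorem, the functions of Lemma 3.3 satisfy
$$h_v(\tau)=\sum_kc_{v,k}\,\varphi(8\mu\tau-k),\qquad c_{v,k}=h_v(k/8\mu)=\mathcal O(m). \tag{3.18}$$
We need this only for $|\tau|\le2s$, and we keep only the terms with $|k|\le32s\mu$.

Suppose that $2^\ell\ge m^2$. By (3.17), one neuron then reproduces any sum of $\ell$ consecutive terms of the type in (3.18) with coefficients in $\{0,1\}$. The errors caused by (3.17), by the truncation and by Lemma 3.3 are smaller than every power of $1/m$, and we ignore them.

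If the coefficients are integer multiples of a common step, with at most $d$ binary digits, we treat each digit and each sign separately. All the sums (3.18) then cost
$$\mathcal O\big(d\,\mu^{s-1}(1+\mu/\ell)\big) \tag{3.19}$$
neurons. A single term with an arbitrary coefficient costs one neuron. In the constructions below, all the parameters are at most $4^{\ell+1}+Cm$.

(a) Let $\ell=\lfloor\frac14\log_2B\rfloor$, $\mu=m=(cn\log B/\log n)^{1/s}$ and $\zeta=\eta(\cdot/m)$. For large $n$, we have $\ell\le m\le n^2$ and $2^\ell\ge m^2$.

Round the $c_{v,k}$ to multiples of $m^{-r-s}$. This causes an error $\mathcal O(m^{-r})$ and leaves $d=\mathcal O(\log n)$ digits. By (3.19), the number of neurons is $\mathcal O(m^s\log n/\log B)$, which is at most $n$ when $c$ is small. The parameters are at most $B$. Together with (3.16), this proves (a).

(b) Let $m=2^q$, $\ell=2q$ and $\mu_0=2^{\lceil q/2\rceil}$. Write $\eta(t/m)$ as the sum of $\eta(t/\mu_0)$ and the functions $\zeta(t)=\eta(t/\mu)-\eta(2t/\mu)$, where $\mu$ is dyadic and $\mu_0<\mu\le m$. For the first piece, use one neuron for each term of (3.18). This takes $\mathcal O(m^{s/2})$ neurons.

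Consider one of the other pieces. If $p\ge2$, Lemma 3.3 gives $\sum_{v,k}c_{v,k}^2\le C\mu^{1-2r}$. If $s=1$ and $p<2$, there is a single function $h_v=f_\zeta$, and its $L^p(\mathbf R)$ norm is $\mathcal O(\mu^{-r})$. The Plancherel–Pólya inequality then gives $\sum_k|c_{v,k}|^p\le C\mu^{1-rp}$. In either case, only $\mathcal O(\mu^s/q^2)$ coefficients exceed $q^2\mu^{-r-(s-1)/2}$ in modulus. We use one neuron for each of these.

Round the remaining coefficients, independently and without bias, to adjacent multiples of
$$\Delta=q^{-2}m^{-r}\mu^{-(s-1)/2}.$$
At any point of $I$, the resulting error is a sum of independent centered variables, whose squared ranges total $\mathcal O(\Delta^2\mu^{s-1})$. The error is also Lipschitz, with constant at most $m^C$. Apply Hoeffding's inequality on a sufficiently fine grid of $m^{C}$ points. It shows that some rounding has uniform error $\mathcal O(q^{-3/2}m^{-r})$.

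The rounded coefficients have $\mathcal O(\log q+\log(m/\mu))$ digits. Summing over the at most $q$ values of $\mu$, and using (3.16) and (3.19), we obtain the error $\mathcal O(m^{-r})$ with $\mathcal O(m^s\log q/q)$ neurons. Choose $m^s$ to be of the order of $n\log n/\log\log n$, with a small constant. For large $n$, there are then at most $n$ neurons, and their parameters are at most $n^{20}$. ∎

## 4. Conclusions.

In $L^p$ with $1\le p<2$, and in two or more variables, the order $n^{-r/s}$ cannot be improved by any network with one hidden layer, polynomially bounded parameters and a Hölder continuous univariate activation function. No assumption is made on how the parameters are found. Each of the conditions on $p$, on $s$ and on the size of the parameters is necessary for a statement of this generality.

For the squashing function and the Gaussian, the only size restriction that remains is the bound $\exp(n^\gamma)$, $\gamma<1/s$, on the coefficients. It is needed in (3.14), to keep the sectors apart. Whether it can be removed is left open, as is the case of activation functions of $d$ variables with $1<d<s$.
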